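# Targeted Poisoning with High Probability: Optimal Rates and the Price of a Public Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who knows the test example replaces an $\eta$ fraction of the training sample. Chornomaz, Koren, Moran, and Waknine (2025) proved that for a class of VC dimension $d$ the optimal *expected* excess error is $\widetilde\Theta(\sqrt{d\eta})$, whether or not the adversary sees the learner's random seed. We ask what can be guaranteed with probability $1-\delta$ when the seed is drawn once and used for all test examples. With a hidden seed, the optimal excess error of every class of VC dimension $d$ is
$$\widetilde\Theta\big(\min\{d\eta/\delta,\ \sqrt{d\eta}+\sqrt{\eta/\delta},\ 1\}\big).$$
At confidence $99\%$ this is $\widetilde\Theta(d\eta)$, the rate of the realizable case. With a public seed, the worst-case rate is larger by an additive $\sqrt{d\eta}$. In particular, there is a class of VC dimension three on which every learner, proper or improper, suffers excess error $\Omega(\sqrt\eta)$ with probability arbitrarily close to one. Thus private and public randomness, which are equivalent in expectation, are quadratically separated at constant confidence. The separation requires infinite Littlestone dimension.

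## 1 Introduction

Consider a lender who trains a credit model on records that applicants can partly influence. An applicant may plant a few records in order to change the decision on their own case. The lender defends against this by randomizing the training procedure. It draws a seed once, and perhaps discloses it so that auditors can reproduce the model.

The lender cares about the seed it actually drew. A bound on the average over seeds does not say whether every seed is somewhat vulnerable, or most seeds are safe and a few are disastrous. Nor does it say whether disclosure harms a typical seed. We study these two questions.

### 1.1 Main Results

Fix a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ of VC dimension $1\le d<\infty$ on a countable domain, and a budget $\eta\in(0,1/2]$. Formal definitions appear in Section 4.

> **Targeted Poisoning with a Fixed Seed**
> 1. The adversary fixes a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$.
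> 2. A sample $S\sim\mathcal D^n$ and an independent seed $r$ are drawn. The adversary sees $S$. In the *public* model it also sees $r$; in the *private* model it does not.
> 3. For each target $(x,y)$, the adversary forms a sample $S_{x,y}$ by replacing at most $\eta n$ entries of $S$.
> 4. The excess error is $\Pr_{(x,y)\sim\mathcal D}[\mathcal A_r(S_{x,y})(x)\ne y]-\inf_{h\in\mathcal H}L_{\mathcal D}(h)$.

The excess error is a random variable determined by $S$ and $r$. Previous optimal bounds concern its mean. Hanneke et al. (2022) obtained the rate $\Theta(d\eta)$ in the realizable case and showed that deterministic learners fail in the agnostic case. Chornomaz et al. (2025) obtained the agnostic rate $\widetilde\Theta(\sqrt{d\eta})$. They also proved that the optimal mean is exactly the same in the two models.

> **Main Question.** What is the smallest excess error achievable with probability $1-\delta$? Does it matter whether the seed is public?

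Let $\varepsilon^{\rm priv}\le\varepsilon^{\rm pub}$ denote the answers in the two models, and put
$$R=\min\Big\{\frac{d\eta}{\delta},\ \sqrt{d\eta}+\sqrt{\frac\eta\delta},\ 1\Big\}.$$
Tildes hide powers of $\log(e/\eta)$.

> **Theorem 1 (Private Seed).** For every class of VC dimension $d$, every $\delta\le1/10$, and all sufficiently large $n$,
> $$\varepsilon^{\rm priv}=\widetilde\Theta(R).$$

A typical hidden seed is therefore much better than the optimal mean suggests. The rate $\sqrt{d\eta}$ arises as the minimum of $\delta+d\eta/\delta$. The theorem also shows that confidence cannot be boosted as in ordinary PAC learning: the dependence on $1/\delta$ is polynomial, however large the sample.

#### 1.1.1 Private vs. Public Randomness

> **Theorem 2 (Public Seed).** The following hold for all sufficiently large $n$.
> - (Upper Bound) Every class of VC dimension $d$ satisfies $\varepsilon^{\rm pub}=\widetilde O(R+\sqrt{d\eta})$.
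> - (Lower Bound) For every $d\ge3$ there is a class of VC dimension $d$ such that $\varepsilon^{\rm pub}\ge\sqrt{d\eta}/54$ for every $\eta\le1/d$ and every $\delta<1$. The threshold on $n$ depends only on $d,\eta,\delta$.

Together with Theorem 1, this shows that the worst-case public rate is $\widetilde\Theta(R+\sqrt{d\eta})$ for $d\ge3$, $\eta\le1/d$ and $\delta\le1/10$. The two models agree up to logarithms when $\delta\le\sqrt{d\eta}$. At constant confidence they do not:

| | Private seed | Public seed, worst class |
|---|---|---|
| In expectation (Chornomaz et al.) | $\widetilde\Theta(\sqrt{d\eta})$ | $\widetilde\Theta(\sqrt{d\eta})$ |
| With probability $0.99$ (this work) | $\widetilde\Theta(d\eta)$ | $\widetilde\Theta(\sqrt{d\eta})$ |

The private-to-public transformation of Chornomaz et al. preserves the probability of error on each target. High-probability bounds also depend on how errors on different targets are correlated, and Theorem 2 shows that no transformation preserves these bounds.

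#### 1.1.2 Classes with a Linear Public Rate

> **Theorem 3 (Littlestone Classes).** For all sufficiently large $n$, every finite class satisfies $\varepsilon^{\rm pub}=O(\eta\log|\mathcal H|/\delta)$. Every class of Littlestone dimension $\ell$ satisfies $\varepsilon^{\rm pub}=O_\ell(\eta\log(e/\eta)/\delta)$.

In particular, the class of all functions on $d$ points has public rate $O(d\eta/\delta)$. So the VC dimension determines the private rate but not the public one. We leave open a characterization of the classes with a nearly linear public rate. Our learners are given $\eta$ and $\delta$, and we make no claim about their running time.

### Organization

Section 2 explains the ideas, and Section 3 discusses earlier work. Section 4 contains definitions and standard tools. Section 5 contains the proofs.

## 2 Technical Overview

### 2.1 Lower Bounds

**Coins.** The lower bound in Theorem 1 refines the $d$-coin argument of Chornomaz et al. Against a learner of accuracy $\varepsilon$ on $j$ coins, an attack flips an expected fraction $\Omega(j\eta/\varepsilon)$ of the predictions. If $j\ll1/\varepsilon$, a single net flip is already a failure.

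**A circle with no origin.** By Theorem 3, coins cannot separate the two models. Consider instead half-circles on a cycle of $K$ points, with labels of bias $b$. Rotating the optimal half-circle by one step costs the adversary about $b/K$. A learner whose output follows the rotation is vulnerable on a $1/K$ fraction of the targets. Taking $b\approx1/K\approx\sqrt\eta$ suggests the desired bound.

The learner can escape by rounding its output to a coarse random grid, but this requires an origin on the circle. We spread the distribution over many circles, aligned with one another along a hidden random path. A learner with a private seed can secretly choose one circle as its reference. With a public seed, a Ramsey argument shows that no choice of reference survives poisoning.

### 2.2 Upper Bounds

**Finite classes.** Implement exponential weights by a race of exponential clocks. With probability $1-\delta$ the winner leads by a margin that no attack can close. All targets are then safe simultaneously.

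**From finite to VC classes.** Building a cover from $k$ sample points is not enough. The adversary corrupts different indices for different targets, and so changes the cover for a $k\eta$ fraction of them. We instead choose the points and their labels in rounds of doubling length. A round of length $s$ is disturbed with probability $O(s\eta)$. By then the output is determined up to distance $\widetilde O(d/s)$. We show that the two factors multiply even though the adversary knows the target, so each round costs $\widetilde O(d\eta)$.

**Public seeds.** We label the heavy points of the distribution by one stable selection. On the light points we round a stable fractional predictor independently. A small drift toward the majority label compensates for the fluctuations of this rounding.

## 3 Related Work

Gao et al. (2021) formalized learning under instance-targeted poisoning. Our public criterion is the agnostic version of their PAC criterion. They treated vanishing budgets and left finer relations between error and budget for future work. Their hidden-seed criterion averages over the seed, as do the randomized bounds of Hanneke et al. (2022) and Chornomaz et al. (2025). We use the coin prior of the latter paper, and a version of its learner, which is related to the stable predictors of Dagan and Feldman (2020). Majority voting as a defense appears in Levine and Feizi (2021).

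Approximate and pointwise replicability (Hopkins et al., 2025; Zhang, 2026) also study predictions under a shared seed. There the second sample is an independent draw, whereas here it is chosen adversarially for each target. Independent rounding with a separate treatment of heavy points appears in Hopkins et al. They also note that the excess error of an improper learner can be negative, so that Markov's inequality does not convert a bound on its mean into a tail bound.

Our selection tools come from random metric partitions. Lemma 2 is the exponential-clock argument used by Miller et al. (2013). Lemma 3 is the scheme of Călinescu et al. (2001) with the analysis of Mendel and Naor (2007); Bun et al. (2023) use it for replicable learning. Ramsey's theorem was used for private learning by Alon et al. (2019). Lemma 6 is a finite, averaged form of the interlacing argument of Kalton (2007).

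## 4 Preliminaries

Write $L_S$ and $L_{\mathcal D}$ for the empirical and population losses. They extend to $f:\mathcal X\to[0,1]$ through the loss $|f(x)-y|$. Let $\mathrm{OPT}=\inf_{h\in\mathcal H}L_{\mathcal D}(h)$, and let $\mu$ be the marginal of $\mathcal D$ on $\mathcal X$. The ball $B_\eta(S)$ consists of the samples of size $n$ that differ from $S$ in at most $\eta n$ positions. We write $\Lambda=\log(e/\eta)$, and $C,c$ for positive absolute constants.

**Definition 1.** An *attack* is a map $\xi$ with $\xi(S,x,y)\in B_\eta(S)$. For a learner $\mathcal A$ with seed $r$, let
$$\mathrm{exc}^\xi(S,r)=\Pr_{(x,y)\sim\mathcal D}\big[\mathcal A_r(\xi(S,x,y))(x)\ne y\big]-\mathrm{OPT}.$$
Then $\varepsilon^{\rm priv}$ is the infimum of those $\varepsilon>0$ for which some learner satisfies $\Pr_{S,r}[\mathrm{exc}^\xi>\varepsilon]\le\delta$ for all $\mathcal D$ and $\xi$. For $\varepsilon^{\rm pub}$ the requirement is $\Pr_{S,r}[\sup_\xi\mathrm{exc}^\xi>\varepsilon]\le\delta$ for all $\mathcal D$.

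By averaging, the private guarantee also covers attacks drawn at random independently of $(S,r)$.

**Lemma 1 (Standard VC bounds; see Blumer et al., 1989, and Shalev-Shwartz and Ben-David, 2014).**

1. The class $\mathcal H$ induces at most $(k+1)^d$ labelings of $k$ points.
2. Draw $k$ independent points from a distribution $\nu$. With probability at least $1-\beta$, all $h,h'\in\mathcal H$ that agree on them satisfy $\nu(h\ne h')\le C(d\log(2k)+\log(1/\beta))/k$.
3. Let $\alpha=C\sqrt{(d+\log(1/\delta))/n}$. With probability at least $1-\delta/4$, the empirical and true probabilities differ by at most $\alpha$ for all events $\{h(x)\ne y\}$ and $\{h(x)\ne h'(x)\}$ with $h,h'\in\mathcal H$, and for all single examples. We call such a sample *typical*.

A *race* assigns independent $\mathrm{Exp}(1)$ clocks $E_c$ to finitely many candidates with weights $Z_c\ge0$, where $Z=\sum_cZ_c>0$. The winner has the least time $E_c/Z_c$.

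**Lemma 2 (Races).** The winner is $c$ with probability $Z_c/Z$. It is independent of the winning time, which is exponential with rate $Z$. For $s\ge0$, with probability at least $e^{-s}$ all other times exceed $e^s$ times the winning time.

*Proof.* The first two statements are standard. The last probability equals $\sum_cZ_c/(Z_c+e^s(Z-Z_c))\ge e^{-s}$. ∎

**Lemma 3 (Stable selection).** Let countably many candidates have scores $q_c(S)\ge0$, with $|q_c(S)-q_c(S')|\le\Delta$ whenever $S'\in B_\eta(S)$. Call $q_c(S)-\inf_{c'}q_{c'}(S)$ the *gap* of $c$. Suppose that for every $S$ at most $M$ candidates have gap at most $a$, where $a>0$ and $M\ge2$. Then there is a randomized rule that always selects a candidate of gap at most $a$, and that for each $S$ is constant on $B_\eta(S)$ with probability at least $1-12\Delta\log(M)/a$.

*Proof.* We may assume $\Delta\le a/6$. Draw $\varrho$ uniformly from $[a/3,2a/3]$, and order the candidates by independent uniform priorities. Select the first candidate of gap at most $\varrho$.

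Let $N(s)$ count the candidates of gap at most $s$ at $S$, so that $1\le N(s)\le M$ on $[0,a]$. Gaps move by at most $2\Delta$ on the ball. Hence the selection is constant if the first candidate of gap at most $\varrho+2\Delta$ has gap at most $\varrho-2\Delta$. Given $\varrho$, this fails with probability
$$1-\frac{N(\varrho-2\Delta)}{N(\varrho+2\Delta)}\le\log N(\varrho+2\Delta)-\log N(\varrho-2\Delta).$$
The average over $\varrho$ telescopes to at most $(3/a)\cdot4\Delta\log M$. ∎

## 5 Proofs

### 5.1 Proof of Theorem 1

**Theorem 4 (Quantitative version).** Let $\delta\in(0,1)$.

(a) For every $n$,
$$\varepsilon^{\rm priv}\le C\Big(\frac{d\eta\Lambda^3}{\delta}+\sqrt{\frac{d+\log(1/\delta)}n}\Big).$$

(b) If $n$ is large enough that $\alpha\le\eta$, then
$$\varepsilon^{\rm pub}\le C\Lambda^3\Big(\sqrt{d\eta}+\min\Big\{\frac{d\eta}\delta,\sqrt{\frac\eta\delta}\Big\}\Big).$$

(c) If $\delta\le1/10$ and $n\ge(6/\eta)\log(d/\delta)$, then $\varepsilon^{\rm priv}\ge cR$.

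Since $\varepsilon^{\rm priv}\le\varepsilon^{\rm pub}\le1$, this implies Theorem 1 and the upper bound of Theorem 2.

#### 5.1.1 Upper bound with a private seed

We prove (a). Let $m=2\lceil\log_2(1/\eta)\rceil+1$. Let $k\ge1$ be the largest power of two such that
$$K:=(m+1)k\le\frac{\delta}{40m\eta}.\tag{1}$$
If there is none, the claimed bound exceeds $1$. Put $\rho_s=Cd\Lambda/s+\alpha$. It suffices to achieve excess error $O(\rho_k)$.

**The learner.** A *transcript* is a sequence $\tau=((i_l,b_l))_{l\le K}$ with entries in $[n]\times\{0,1\}$. A hypothesis *fits* a sequence of entries if $h(x_i)=b$ for each entry $(i,b)$, where $x_i$ is the $i$th instance of $S$. Define
$$w_S(\tau)=\max\{e^{-KL_S(h)}:h\in\mathcal H\text{ fits }\tau\},$$
with value $0$ if no hypothesis fits. Let $Q_S$ be the distribution proportional to $w_S$. For an assignment $\sigma$ of entries to some positions, let $Z_S(\sigma)$ be the total weight of the transcripts extending $\sigma$.

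The seed consists of an independent clock for every possible prefix. Let $k_0,\dots,k_J$ be the numbers $0,1,2,4,\dots,k,K$, and note that $J\le m$. In round $j$, the learner extends its prefix $\sigma_{j-1}$ to a prefix $\sigma_j$ of length $k_j$, by a race among all extensions with weights $Z_S$. The resulting transcript $\tau$ has law $Q_S$.

Split the last $mk$ entries into blocks $\tau^1,\dots,\tau^m$ of length $k$. For each sequence $\sigma$ that can be fitted, fix a fitting $h_\sigma\in\mathcal H$ that depends only on the pairs $(x_i,b)$ named by $\sigma$. The learner outputs
$$g=\mathrm{Maj}(h_{\tau^1},\dots,h_{\tau^m}).$$

*Claim 1.* For every $S$, under $Q_S$ and given all other entries, $i_l$ takes each value with probability between $1/(2n)$ and $2/n$.

Let $W$ be the maximum of $e^{-KL_S(h)}$ over hypotheses fitting the other entries. For each $i$, the larger of the weights of the completions $(i,0)$ and $(i,1)$ is $W$. Their sum therefore lies in $[W,2W]$, which proves the claim.

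*Claim 2.* Let $S$ be typical, and fix $s\ge1$ positions. Let $D$ be the supremum of $\mu(h\ne h')$ over $h,h'\in\mathcal H$ fitting the entries in these positions. Then $Q_S[D>\rho_s]\le\eta$ and $\mathbb ED\le2\rho_s$.

We may assume $s\ge Cd\Lambda$, since otherwise $\rho_s\ge1$. Reveal the $s$ indices in order. By Claim 1, each can be generated by tossing a fair coin and, on heads, drawing a fresh uniform index. There are at least $s/4$ heads except with probability $e^{-s/8}\le\eta/2$. Apply Lemma 1(2) to the empirical marginal with $\beta=\eta/2$, and then use typicality. The bound on the mean follows because $s\le1/\eta$ gives $\eta\le\rho_s$.

**Accuracy without poisoning.** Fix a typical $S$, and let $h^\tau$ attain $w_S(\tau)$. Every index sequence has at most $(K+1)^d$ labelings of positive weight, and one of them has weight $e^{-K\min_{\mathcal H}L_S}$. Hence
$$Q_S\big[L_S(h^\tau)\ge\min\nolimits_{\mathcal H}L_S+s\big]\le(K+1)^de^{-Ks},$$
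which is at most $\eta$ for $s=Cd\Lambda/K$. By Claim 2, except with probability $m\eta$, every $h_{\tau^a}$ is within $\mu$-distance $\rho_k$ of $h^\tau$. In that case $\mu(g\ne h^\tau)\le2\rho_k$. So, except with probability $(m+1)\eta\le\delta/4$,
$$L_{\mathcal D}(g)\le\mathrm{OPT}+O(\rho_k).\tag{2}$$

**Stability.** Given $S'\in B_\eta(S)$, call an entry $(i,b)$ *clean* if $S_i=S'_i$. An assignment is clean if all its entries are. Put $\theta=5K\eta$.

*Claim 3.* Every clean assignment $\sigma$ satisfies $e^{-\theta}Z_S(\sigma)\le Z_{S'}(\sigma)\le e^\theta Z_S(\sigma)$.

By Claim 1, clean transcripts carry at least a fraction $1-2K\eta\ge e^{-4K\eta}$ of $Z_S(\sigma)$. A clean transcript is fitted by the same hypotheses under both samples, so its weight changes by a factor of at most $e^{K\eta}$. This gives the first inequality, and the second is symmetric.

Let $G$ be the event that, in each round of the run on $S$, all losing times exceed $e^{2\theta}$ times the winning time. This event does not depend on $S'$. By Lemma 2 and (1), $\Pr[G^c]\le2\theta m\le\delta/4$.

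For a prefix $\sigma$ of length at most $k$, define
$$p(\sigma,x)=\sum_{a=1}^mQ_S\big[h_{\tau^a}(x)\ne h_\sigma(x)\mid\sigma\big].$$

*Claim 4.* Fix $x$ and $S'\in B_\eta(S)$, and let $g'$ be the output on $S'$ with the same seed. Then
$$\Pr_r[G,\ g'(x)\ne g(x)]\le2\eta+C\eta\sum_{j=1}^Jk_j\,\mathbb E\,p(\sigma_{j-1},x),\tag{3}$$
where the prefixes are those of the run on $S$.

By Claim 1, each run has more than $m/2$ unclean entries with probability at most $(2K\eta)^{(m+1)/2}\le\eta$. These events account for the term $2\eta$. Suppose that neither occurs, that $G$ holds, and that $g(x)\ne g'(x)$.

By Claim 3, the two runs agree for as long as both winners are clean. Since the outputs differ, there is a first round $j$ in which one of the winners is unclean. Before it the runs share a clean prefix $\sigma$, and hence also the hypothesis $h_\sigma$. One of the outputs differs from $h_\sigma$ at $x$. Most blocks in that run are clean, so some clean block votes against $h_\sigma(x)$. We say that this run *dissents*.

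Now fix $j$, and condition only on the clocks of earlier rounds, assuming that they produce a common clean prefix $\sigma$. It suffices to prove that
$$\Pr[\text{a winner of round }j\text{ is unclean, and the run on }S'\text{ dissents}]=O(k_j\eta)\,p(\sigma,x),$$
together with the same bound for the run on $S$. By Claim 3,
$$p':=\sum_aQ_{S'}\big[\tau^a\text{ is clean and }h_{\tau^a}(x)\ne h_\sigma(x)\mid\sigma\big]\le e^{2\theta}p(\sigma,x).$$
There are two cases.

- *The winner for $S'$ is unclean.* Some position $l\in(k_{j-1},k_j]$ is then unclean, and it lies outside the clean dissenting block. Claim 1 and a union bound over positions and blocks give probability at most $2k_j\eta p'$.

- *The winner for $S'$ is clean, and the winner for $S$ is unclean.* Let $T'$ be the winning time of the race for $S'$ restricted to clean extensions. Let $T$ be the winning time of the race for $S$ restricted to unclean extensions. By Claim 3, this case forces $T\le e^\theta T'$.

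  These races use disjoint clocks. The rate of $T$ is at most $2k_j\eta Z_S(\sigma)$, and the rate of $T'$ is at least $\frac12e^{-\theta}Z_S(\sigma)$. Thus $\Pr[T\le e^\theta T']\le4e^{2\theta}k_j\eta$.

  The winner of the restricted race for $S'$ is independent of $(T,T')$. Continue it using the later clocks. The resulting transcript has law $Q_{S'}(\cdot\mid\sigma,\text{ first }k_j\text{ entries clean})$, which is at most $2Q_{S'}(\cdot\mid\sigma)$. In the present case it is the actual transcript for $S'$. The probability of this case together with a dissent is therefore at most $8e^{2\theta}k_j\eta p'$.

Exchanging $S$ and $S'$ in these two cases handles the run on $S$, with $p$ in place of $p'$. This proves Claim 4.

The right side of (3) does not depend on $S'$. We may therefore substitute $S'=\xi(S,x,y)$ and average over the target. Both $h_{\sigma_{j-1}}$ and $h_{\tau^a}$ agree with $h^\tau$ on their own entries. For $j\ge2$, Claim 2 thus gives
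$$\mathbb E_x\mathbb E\,p(\sigma_{j-1},x)\le2m(\rho_{k_{j-1}}+\rho_k)\le4m\rho_{k_{j-1}}.$$
For $j=1$ the left side is at most $m$. Since $s\rho_s$ increases with $s$, we obtain from (1) that
$$\mathbb E_r\Big[\mathbf 1_G\Pr_{(x,y)}[g'(x)\ne g(x)]\Big]=O(\eta m^2k\rho_k)=O(\delta\rho_k).$$
By Markov's inequality, the quantity inside the expectation is $O(\rho_k)$ except with probability $\delta/4$. Combining this with (2), the bound on $\Pr[G^c]$, and typicality proves (a). ∎

#### 5.1.2 Upper bound with a public seed

We prove (b). Put
$$w=C\Lambda^2\Big(\sqrt\eta+\min\big\{d\eta/\delta,\sqrt{\eta/\delta}\big\}\Big).$$
We may assume $w\le1/2$ and $d\eta\Lambda\le1$, since otherwise the bound is trivial. In particular $\delta\ge\eta$. We also have $12\eta\le w^2$.

Let $u(x)=\mathcal D(x,1)-\mathcal D(x,0)$, so that $L_{\mathcal D}(f)=\Pr[y=1]-\langle u,f\rangle$, where $\langle u,f\rangle=\sum_xu(x)f(x)$. Define
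$$\lambda(x)=\mathrm{clip}_{[0,1]}\big(\mu(x)/w-1\big),\qquad v(x)=\mathrm{sign}(u(x))\min\big\{|u(x)|,(4w-\mu(x))_+\big\}.$$
A subscript $S$ denotes the empirical version of any of these functions. For any two distributions we have, pointwise,
$$|\lambda u-\lambda'u'|\le|u-u'|+2|\mu-\mu'|.\tag{4}$$
Indeed, $|\lambda-\lambda'|\le|\mu-\mu'|/w$, and $\lambda\ne\lambda'$ implies $\min\{|u|,|u'|\}\le2w$.

**A stable fractional predictor.** This step follows Chornomaz et al. Draw $k=\lceil\sqrt{d\Lambda/\eta}\rceil$ independent uniform indices. Take one representative for each labeling of their instances by $\mathcal H$, chosen as a function of those instances. Sample a representative $h$ with probability proportional to $e^{-kL_S(h)}$, and let $F_S=\mathbb Eh$, averaging over both steps.

Poisoning touches the indices with probability at most $k\eta$. Otherwise it changes each sampling probability by a factor of at most $e^{2k\eta}$. By Jensen's inequality, exponential sampling loses at most $d\log(k+1)/k$ against the best representative. Together with Lemma 1(2), this gives
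$$\|F_S-F_{S'}\|_\infty\le\gamma\quad(S'\in B_\eta(S)),\qquad L_S(F_S)\le\min\nolimits_{\mathcal H}L_S+\gamma,$$
where $\gamma=O(\sqrt{d\eta\Lambda})$.

**Heavy points.** Let $s=\min\{1/w,Cd\Lambda\}$. There is a fixed decoder $c\mapsto g_c\in\{0,1\}^{\mathcal X}$ with the following property. For every $h\in\mathcal H$ and every set $X$ of at most $1/w$ points, some sequence $c$ of at most $s$ labeled points of $X$ satisfies $g_c=h$ on $X$. A lookup table achieves length $1/w$. Boosting achieves length $O(d\log(1/w))$, using a majority of $O(\log(1/w))$ hypotheses, each fitted to $O(d)$ points (Freund, 1995).

Give each labeled sequence of length at most $s$ the score
$$q_c(S)=\max\Big\{0,\ \max_{h\in\mathcal H}\langle\lambda_Su_S,h-g_c\rangle,\ \max_{x\in c}\big(w-\mu_S(x)\big)\Big\}.$$
Encoding a maximizer of $\langle\lambda_Su_S,h\rangle$ on $\{\mu_S\ge w\}$ gives score zero. A candidate of score at most $w/2$ uses only points of empirical mass at least $w/2$, so there are at most $(4/w+1)^s$ such candidates. By (4), poisoning changes the scores by at most $6\eta$.

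Apply Lemma 3 with $a=w/2$, and let $g$ be the decoded selection. It is constant on $B_\eta(S)$ except with probability $O(\eta s\Lambda/w)\le\delta/4$.

**The learner.** The seed also contains independent uniform variables $r_x\in(0,1)$. The learner predicts $1$ at $x$ exactly when
$$r_x<\lambda_S(x)g(x)+(1-\lambda_S(x))F_S(x)+v_S(x)/w.\tag{5}$$

**Analysis.** Fix a typical $S$, and fix a seed for the selection that makes $g$ constant on $B_\eta(S)$. Put
$$f=\lambda g+(1-\lambda)F_S,\qquad h^*(x)=\mathbf 1[r_x<f(x)+v(x)/w].$$
The function $\lambda u-\lambda_Su_S$ is supported on at most $2/w$ points. By (4) and typicality, its $\ell_1$ norm is at most $12\eta/w\le w$. Since $F_S$ is a mixture of members of $\mathcal H$, we have $\langle\lambda_Su_S,F_S-g\rangle\le w/2$. Therefore
$$L_{\mathcal D}(f)=L_{\mathcal D}(F_S)+\langle\lambda u,F_S-g\rangle\le\mathrm{OPT}+\gamma+2\eta+2w.\tag{6}$$

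Next, $L_{\mathcal D}(h^*)-L_{\mathcal D}(f)$ is the sum of the independent variables $Y_x=u(x)(f(x)-h^*(x))$. We check that $\mathbb Ee^{Y_x/w}\le1$.

- If $\mu(x)\ge2w$, then $f(x)\in\{0,1\}$, and the drift $v(x)/w$ can only move the prediction toward the better label. Hence $Y_x\le0$.
- If $\mu(x)<2w$, then $v(x)=u(x)$. Put $z=u(x)/w$. When $f(x)+z\notin[0,1]$, the prediction is the better label and $Y_x\le0$. Otherwise $\mathbb Eh^*(x)=f(x)+z$, and Hoeffding's lemma gives $\mathbb Ee^{Y_x/w}\le e^{-z^2+z^2/8}\le1$.

So, except with probability $\delta/4$,
$$L_{\mathcal D}(h^*)\le L_{\mathcal D}(f)+w\log(4/\delta).\tag{7}$$

Finally, for every $S'\in B_\eta(S)$, both $|\mu_{S'}-\mu|$ and $|u_{S'}-u|$ are pointwise at most $4\eta$. The right side of (5), computed on $S'$, is thus within $\beta=\gamma+12\eta/w$ of $f+v/w$. Where $\mu(x)\ge5w$, both equal $g(x)$. The points at which some poisoned prediction differs from $h^*$ therefore have mass at most
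$$\sum_{x:\,\mu(x)<5w}\mu(x)\,\mathbf 1\big[|r_x-f(x)-v(x)/w|\le\beta\big].$$
The terms are independent, lie in $[0,5w]$, and have total mean at most $2\beta$. By the Chernoff bound, the sum is at most $4\beta+5w\log(4/\delta)$ except with probability $\delta/4$. With (6) and (7), the excess error is $O(\gamma+w\Lambda)$ with probability at least $1-\delta$. ∎

#### 5.1.3 Lower bound

We prove (c). Suppose that a learner satisfies the private guarantee with $0<\varepsilon<1/840$; for larger $\varepsilon$ there is nothing to prove. Fix $1\le j\le d$, and take the uniform marginal on $j$ shattered points $x_1,\dots,x_j$. Put $K=\lceil80\varepsilon/(j\eta)\rceil$. Coin $i$ has a level $s_i\in\{0,\dots,K\}$ and bias
$$p_i=\Pr[y=1\mid x_i]=\tfrac12-20\varepsilon+40\varepsilon s_i/K.$$
Independently, make each coin *low* ($s_i=0$) with probability $1/4$, *high* ($s_i=K$) with probability $1/4$, and *attacked* otherwise. An attacked coin has a uniform level in $\{0,\dots,K-1\}$.

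Let $f_i$ be the unpoisoned prediction at $x_i$, and let $a(s)=\frac1j\sum_i\mathbb E[f_i\mid s_i=s]$. Each low or high coin predicted against its bias contributes $40\varepsilon/j$ to the unpoisoned excess error, and no coin contributes negatively. The guarantee for the empty attack gives
$$\tfrac14\big(a(0)+1-a(K)\big)\le\tfrac1{40}+\delta\le\tfrac18.$$
Hence $a(K)-a(0)\ge1/2$.

Generate the training labels as $\mathbf 1[U\le p_i]$ with independent uniform variables $U$. The adversary can sample these variables conditionally on $S$. On target $(x_i,0)$ with $i$ attacked, it recomputes the labels with level $s_i+1$, provided the budget allows it. It leaves all other targets alone.

Each example changes with probability at most $\eta/2$. So the budget suffices for all $i$ except with probability $je^{-\eta n/6}\le\delta$. Let $f_i^+$ be the prediction at $x_i$ on the recomputed sample, and set
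$$V=\frac1j\sum_{i\text{ attacked}}(f_i^+-f_i).$$
By telescoping, $\mathbb EV=(a(K)-a(0))/(2K)\ge1/(4K)$.

When the budget suffices, the attack adds $\frac1j\sum_{i\text{ attacked}}(1-p_i)(f_i^+-f_i)\ge V/2-20\varepsilon$ to the nonnegative unpoisoned excess error. Thus $V\le42\varepsilon$ except with probability $2\delta$. Moreover, $V\le1$ and $V$ is a multiple of $1/j$. It follows that
$$\frac1{4K}\le2\delta+42\varepsilon\cdot\mathbf 1[42\varepsilon j\ge1].$$
The right side is less than $1/4$. So $K\ge2$, and hence $K\le160\varepsilon/(j\eta)$.

Taking $j=d$ gives $\varepsilon\ge c\min\{d\eta/\delta,\sqrt{d\eta}\}$. Taking $j=\min\{d,\lfloor1/(50\varepsilon)\rfloor\}$ makes the indicator vanish and gives $\varepsilon\ge c\min\{d\eta/\delta,\sqrt{\eta/\delta}\}$. Together these prove (c). ∎

### 5.2 Proofs of Theorems 2 and 3

#### 5.2.1 The hard class

We use random Cayley expanders (Alon and Roichman, 1994), chosen sparse enough that paths are unique.

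**Lemma 4.** Let $K\ge2$ be even, $L\ge2$, and $\zeta\in(0,1)$. There are a finite abelian group $V$ and nonempty sets $\Sigma_2,\dots,\Sigma_L\subseteq\Gamma:=V\times\mathbb Z_K$ such that:

1. The sums $s_2+\dots+s_L$, with $s_t\in\Sigma_t$, have pairwise distinct $V$-components.
2. Every nontrivial character of $\Gamma$ has average at most $\zeta$ in absolute value on each $\Sigma_t$.

*Proof.* Take $V=\mathbb Z_2^m$, and draw $m^2$ independent uniform elements for each $\Sigma_t$. The first property, including distinctness of the elements, fails with probability at most $m^{4L}2^{-m}$. By Hoeffding's inequality, the second fails with probability at most $4LK2^me^{-\zeta^2m^2/4}$. Both bounds tend to zero as $m$ grows. ∎

A *path* is a sequence $P=((v_t,\theta_t))_{t\in[L]}$ in $\Gamma$ whose increment from layer $t-1$ to layer $t$ lies in $\Sigma_t$. Adding $1$ to every $\theta_t$ gives another path, the *rotation* of $P$. On the domain $[L]\times V\times\mathbb Z_K$, define
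$$h_P(t,v,z)=\mathbf 1\big[v=v_t\text{ and }z-\theta_t\in\{0,\dots,K/2-1\}\big].$$
Take the disjoint union of these domains over all $K$, $L$ and rational $\zeta$. Let $\mathcal G$ consist of all the functions $h_P$, each extended by zero outside its component.

**Lemma 5.** The VC dimension of $\mathcal G$ is at most $3$.

*Proof.* Four shattered points must lie in one component. Order them so that their layers satisfy $t_1\le\dots\le t_4$, and consider the paths that label the first and last points by $1$. These paths share $v_{t_1}$ and $v_{t_4}$. By Lemma 4(1), they share all increments in between.

The two middle labels are therefore determined by $\theta_{t_1}$, which is confined to $K/2$ consecutive residues. Along such a range each label changes at most once. So at most three of the four patterns occur. ∎

Let $j=\lfloor d/3\rfloor$, and let $\mathcal H$ be the product of $j$ copies of $\mathcal G$ on disjoint domains. Its VC dimension is at most $d$. Adding freely labeled points makes it exactly $d$.

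Let $\mathbf P=(P^1,\dots,P^j)$ be independent uniform paths with common parameters $(K,L,\zeta)$. The layers of $\mathbf P$ form a Markov chain on $\Gamma^j$ with uniform marginals. By Lemma 4(2), each step has norm at most $\zeta$ on functions of mean zero. Hence, if $\varphi$ depends on layers up to $t$, $\varphi'$ depends on later layers, and both have mean zero, then
$$|\mathbb E\varphi\varphi'|\le\zeta\|\varphi\|_2\|\varphi'\|_2.\tag{8}$$

We identify $N$-subsets of $[L]$ with increasing $N$-tuples. For sets of integers, $I<I'$ means $\max I<\min I'$.

**Lemma 6.** For every $N$ and $\zeta>0$ there is $L$ with the following property. For every map $\phi$ from $\binom{[L]}N$ to the unit ball of a real Hilbert space, there are nonempty sets $I_1<\dots<I_N<I'_1<\dots<I'_N$ such that the averages of $\phi$ over $Q=\prod_aI_a$ and $Q'=\prod_aI'_a$ are within distance $\zeta$.

*Proof.* Let $M=\lceil8N^2/\zeta^2\rceil$. Color each set $s=\{s_1<\dots<s_{N+1}\}$ by the $N$ numbers $\langle\phi(s\setminus s_a),\phi(s\setminus s_{a+1})\rangle$, rounded down to multiples of $1/M$. For large $L$, Ramsey's theorem gives a homogeneous set of size $2NM$. Cut it into consecutive sets $I_1,\dots,I'_N$ of size $M$.

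Pass from $Q$ to $Q'$ by replacing $I_a$ with $I'_a$ for $a=N,\dots,1$. At step $a$, fix the other coordinates, and let $e_t$ be the value of $\phi$ with $t\in I_a\cup I'_a$ in position $a$. By homogeneity, all products $\langle e_t,e_{t'}\rangle$ with $t\ne t'$ lie within $1/M$ of one number $c_0\in[-1,1]$. Subtracting $c_0$ from every entry of the Gram matrix does not affect a quadratic form whose coefficients sum to zero. Thus
$$\Big\|\frac1M\sum_{t\in I_a}e_t-\frac1M\sum_{t\in I'_a}e_t\Big\|^2\le\frac{2M\cdot2+4M^2/M}{M^2}=\frac8M.$$
Averaging over the other coordinates and summing over the steps gives distance at most $N\sqrt{8/M}\le\zeta$. ∎

#### 5.2.2 The lower bound of Theorem 2

Put
$$b=\frac{\sqrt{j\eta}}4,\qquad K=2\Big\lceil\frac2{\sqrt{j\eta}}\Big\rceil,\qquad\kappa=\min\Big\{\frac\eta4,\frac1{2K}\Big\}.$$
Then $4\le K\sqrt{j\eta}\le6$. Let $\mathcal C$ be the finite set of vectors in $[0,1]^{j\times K}$ whose entries are multiples of $\kappa$. Choose $\beta>0$, and then $N$ and a rational $\zeta\in(0,1)$, so that each of
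$$2\beta|\mathcal C|,\qquad 8j\zeta/\beta^2,\qquad j|\mathcal C|\beta^{-1}e^{-\kappa^2N}\tag{9}$$
is less than $(1-\delta)/4$. Take $L$ from Lemma 6, and use the component $(K,L,\zeta)$ in each copy of $\mathcal G$.

**The distributions.** For paths $\mathbf P$ and layers $\mathbf t\in\binom{[L]}N$, define $\mathcal D_{\mathbf P,\mathbf t}$ as follows. Draw $(i,a,z)$ uniformly from $[j]\times[N]\times\mathbb Z_K$, and $U$ uniformly from $[0,1]$. Output the point $x=(t_a,v^i_{t_a},z)$ of copy $i$, with label
$$y=\mathbf 1\big[U\le\tfrac12+b(2h_{P^i}(x)-1)\big].$$
The Bayes classifier of this distribution belongs to $\mathcal H$.

Fix a learner. Let $\omega$ consist of its seed and $n$ independent quadruples $(i,a,z,U)$, all independent of $\mathbf P$. It determines a sample $S(\omega,\mathbf P,\mathbf t)$ for every $(\mathbf P,\mathbf t)$ at once.

Call $\omega$ *regular* if every triple $(i,a,z)$ occurs at most $2n/(jNK)$ times, and at most $4bn/(jNK)$ times with $|U-\frac12|\le b$. For large $n$, regularity fails with probability less than $(1-\delta)/4$.

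Let $\mathbf P^{+i}$ be obtained from $\mathbf P$ by rotating $P^i$. This changes the labeling probabilities of only $2N$ triples. For regular $\omega$ it therefore changes at most $8bn/(jK)\le\eta n/2$ examples. Changing at most $\kappa N$ coordinates of $\mathbf t$ changes at most $2\kappa n\le\eta n/2$ more. Thus, for regular $\omega$,
$$S(\omega,\mathbf P^{+i},\mathbf t')\in B_\eta\big(S(\omega,\mathbf P,\mathbf t)\big)\quad\text{whenever }\mathbf t,\mathbf t'\text{ differ in at most }\kappa N\text{ coordinates}.\tag{10}$$

**Profiles.** Let $\hat h$ be the output on $S(\omega,\mathbf P,\mathbf t)$. Its *profile* in copy $i$ is
$$\psi^i(z)=\frac1N\sum_{a=1}^N\hat h\big(t_a,v^i_{t_a},\theta^i_{t_a}+z\big),\qquad z\in\mathbb Z_K.$$
Rounding all these values down gives a color $\chi(\omega,\mathbf P,\mathbf t)\in\mathcal C$. The color depends on $\mathbf P$ only through the layers in $\mathbf t$.

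*Claim.* There is a product set $Q$ such that the following holds with probability greater than $\delta$ over $\omega$, $\mathbf P$, and a uniform $\mathbf t\in Q$. The outcome $\omega$ is regular, and for every $i$ there is $\mathbf t'$ within Hamming distance $\kappa N$ of $\mathbf t$ with
$$\chi(\omega,\mathbf P^{+i},\mathbf t')=\chi(\omega,\mathbf P,\mathbf t).$$

To prove this, identify colors with the standard basis of $\mathbb R^{\mathcal C}$. Apply Lemma 6 to
$$\phi(\mathbf t)=\chi(\omega,\mathbf P,\mathbf t)-\mathbb E_{\mathbf P}\,\chi(\omega,\mathbf P,\mathbf t),$$
viewed in the Hilbert space of square-integrable $\mathbb R^{\mathcal C}$-valued functions of $(\omega,\mathbf P)$. Let $\bar\phi$ and $\bar\phi'$ be the averages over $Q$ and $Q'$. Applying (8) for each $\omega$ and each coordinate, and then Cauchy–Schwarz, gives $\langle\bar\phi,\bar\phi'\rangle\le\zeta$. Hence
$$\|\bar\phi\|^2\le\langle\bar\phi,\bar\phi'\rangle+\|\bar\phi-\bar\phi'\|\le2\zeta.$$
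Let $H(\omega,\mathbf P)$ be the vector of color densities in $Q$, so that $\bar\phi=H-\mathbb E_{\mathbf P}H$. Rotation preserves the law of $\mathbf P$, and therefore
$$\mathbb E\|H(\omega,\mathbf P)-H(\omega,\mathbf P^{+i})\|^2\le8\zeta.$$

The three quantities in (9) now bound, in order, the probabilities that the following statements fail.

1. The color of $\mathbf t$ under $\mathbf P$ has density at least $2\beta$.
2. For every $i$, all color densities under $\mathbf P$ and $\mathbf P^{+i}$ differ by at most $\beta$.
3. For every $i$, the tuple $\mathbf t$ is within distance $\kappa N$ of each color class of density at least $\beta$ under $\mathbf P^{+i}$.

The first bound is a sum over colors, and the second is Markov's inequality. The third uses concentration in the product space $Q$: McDiarmid's inequality gives $\Pr[A]\Pr[\mathrm{dist}(\mathbf t,A)\ge s]\le e^{-s^2/N}$ for every $A\subseteq Q$. The three statements and regularity imply the claim.

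**Counting vulnerable targets.** Suppose that the event in the claim holds. Within the support in copy $i$, let $e_i$ be the fraction of points where $\hat h\ne h_{P^i}$. Let $\nu_i$ be the fraction where some poisoning changes the prediction. The mean of $\psi^i$ on $\{0,\dots,K/2-1\}$ minus its mean on the complement equals $1-2e_i$. Going once around the cycle gives
$$\sum_z|\psi^i(z+1)-\psi^i(z)|\ge2(1-2e_i).$$

Let $\hat h'$ be the output on $S(\omega,\mathbf P^{+i},\mathbf t')$, with $\mathbf t'$ from the claim. By (10), the adversary can force this output. Consider the $N$ points $(t_a,v^i_{t_a},\theta^i_{t_a}+z+1)$. The mean of $\hat h$ on them is $\psi^i(z+1)$. The mean of $\hat h'$ on them is within $2\kappa$ of $\psi^i(z)$: one $\kappa$ accounts for rounding, and one for the changed layers. Consequently,
$$\nu_i\ge\frac{2(1-2e_i)}K-2\kappa\ge\frac{1-4e_i}K.$$

Let $e$ and $\nu$ be the averages over $i$. At a vulnerable point the adversary can force an error for either label. At every point it can force at least the unpoisoned error. Since $\mathrm{OPT}$ is the Bayes error,
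$$\sup_\xi\mathrm{exc}^\xi\ge\max\{2be,\ \nu/2\}\ge\min\Big\{\frac b4,\frac1{4K}\Big\}\ge\frac{\sqrt{j\eta}}{24}\ge\frac{\sqrt{d\eta}}{54}.$$
The second inequality separates the cases $e\ge1/8$ and $e<1/8$, and the last uses $j\ge d/5$.

By averaging, some fixed pair $(\mathbf P,\mathbf t)$ satisfies this bound with probability greater than $\delta$ over $\omega$. For that pair, the sample has law $\mathcal D_{\mathbf P,\mathbf t}^n$ and is independent of the seed. This proves Theorem 2. ∎

#### 5.2.3 Proof of Theorem 3

Take $n$ large enough that $\alpha\le\eta$. For a finite class, apply Lemma 3 to the scores $L_S(h)$ with $a=24\eta\log|\mathcal H|/\delta$. The selection is constant on $B_\eta(S)$ except with probability $\delta/2$. On a typical sample its excess error is at most $a+2\alpha$.

For Littlestone dimension $\ell$, we use the global stability theorem of Bun, Livni, and Moran (2020). It provides constants $C_\ell>0$ and $\rho_\ell\in(0,1]$ with the following property. For each $a\in(0,1)$ there is a randomized algorithm $\mathcal B$, using $k\le C_\ell/a$ examples, such that on every realizable distribution some hypothesis of error at most $a$ is output with probability at least $\rho_\ell$.

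The candidates are the countably many hypotheses that $\mathcal B$ outputs with positive probability on some input. Let $T$ consist of $k$ independent uniform instances from $S$, and put
$$\pi_f(S)=\mathbb E_T\max_{h\in\mathcal H}\Pr[\mathcal B(T,h(T))=f].$$
Poisoning changes $\pi_f$ by at most $k\eta$, and Lemma 1(1) gives $\sum_f\pi_f\le(k+1)^d$. Use the scores
$$q_f(S)=\max\Big\{0,\ L_S(f)-\min\nolimits_{\mathcal H}L_S-a,\ 2a\big(1-\pi_f(S)/\rho_\ell\big)\Big\}.$$
Apply the stability theorem to the empirical marginal labeled by an empirical risk minimizer. It yields a candidate of score zero. At most $2(k+1)^d/\rho_\ell$ candidates have score at most $a$, and poisoning changes the scores by $O_\ell(\eta)$.

Since $d\le\ell$, Lemma 3 fails with probability at most $\delta/2$ for $a=C'_\ell\eta\Lambda/\delta$ with $C'_\ell$ large enough. (If $a\ge1$, the theorem is trivial.) On a typical sample the selected hypothesis has excess error at most $2a+2\alpha$. ∎
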